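# Confidence sets for the maximizers of intensity functions with unknown period

Claude

*Autonomous unpublished manuscript*

**Abstract**

The peak times of a periodic Poisson intensity are usually inferred after folding the data at a known period. We ask what is lost when the period is unknown and flat or constant intensities are admitted. The process is observed on $[0,m]$. Its intensity has period at most one, a known upper bound $M$ and a known Lipschitz bound $\beta$. Each maximizer must be covered asymptotically, uniformly over this class. If the period is known to be one, a time point can be excluded reliably once its intensity is about $\rho=(\beta M\log m/m)^{1/3}$ below the maximum. We prove that for an unknown period the exact asymptotic minimax threshold is $3\rho$, so that a record 27 times as long is needed. More precisely, the threshold is $(1+2d^{1/3})\rho$ for intensities of amplitude $m^{-d/3+o(1)}$, $0\le d\le1$, and one confidence set attains it for all $d$. This set is built from an estimate that uses two trial periods and needs only one of them to be correct.

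*MSC:* 62G15 (primary); 62G20; 62M30 (secondary)

*Keywords:* Intensity functions; Confidence sets; Unknown period; Exact minimax constants; Double robustness

## 1. Introduction

Many arrival processes have periodic intensities, and one often wants to know when the intensity peaks. Futschik and Huang (2005) gave confidence sets for these times that remain valid if the intensity has a flat top or is constant. They take the period as known. This is reasonable for ship arrivals, but not for photons from a pulsar or for a free-running biological rhythm. Admitting constant intensities makes it delicate to drop the assumption, because a nearly constant intensity says little about its period. We determine the resulting loss exactly.

Earlier work suggests that there should be none. The period of a fixed, smooth, nonconstant signal can be estimated at rate $m^{-3/2}$; see Golubev (1988), Gassiat and Lévy-Leduc (2006) and Serra (2026). Hall et al. (2000) showed that the shape can then be estimated, to first order, as well as if the period were known. Castillo et al. (2006) obtained exact adaptation in quadratic risk, and Helmers et al. (2003) treated cyclic Poisson processes. These results concern signals that identify their period. For weak signals, Juditsky and Nemirovski (2015) studied the detection of harmonic oscillations, and Toulis and Bean (2021) constructed confidence sets for the period itself. Recent work on confidence sets for maximizers includes the locally minimax rates of Kim and Ramdas (2025) for finitely many means, and the finite sample sets of Paul and Kuchibhotla (2025) for unimodal distributions. We know of no earlier result on confidence sets for maximizers that holds uniformly over an unknown period and an unknown, possibly constant, shape.

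To fix the setting, let $X$ be a Poisson process on $[0,m]$ with intensity $\lambda$, and let $\beta,M>0$ be known. For $0\le\delta\le\frac12$, denote by $\mathcal F_\delta$ the class of functions $\lambda:\mathbb R\to[0,M]$ that satisfy $|\lambda(x)-\lambda(y)|\le\beta|x-y|$ and have a period $\tau\in[1-\delta,1]$. In $\mathcal F_0$ the period is known. Since multiples of periods are periods, $\mathcal F:=\mathcal F_{1/2}$ allows every period up to one. Write

$$\Delta_\lambda(t)=\max\lambda-\lambda(t),\qquad S(\lambda)=\{t\in[0,m]:\Delta_\lambda(t)=0\}.$$

Fix $0<\alpha<1$. A confidence set $C=C_m$ is *honest* on a class $\mathcal G$ if

$$\liminf_{m\to\infty}\ \inf_{\lambda\in\mathcal G}\ \inf_{t\in S(\lambda)}P_\lambda(t\in C)\ge1-\alpha. \tag{1}$$

This is the requirement of Futschik and Huang, made uniform. Throughout,

$$L=\log m,\qquad \rho=(\beta ML/m)^{1/3},\qquad h=\rho/\beta,\qquad \eta=\rho/L .$$

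We say that $C$ has *resolution* $\kappa$ on $\mathcal G$ if, for every $\varepsilon>0$,

$$\sup\{P_\lambda(t\in C):\ \lambda\in\mathcal G,\ t\in[0,m],\ \Delta_\lambda(t)\ge(\kappa+\varepsilon)\rho\}\to0. \tag{2}$$

Here $\kappa$ may depend on $\lambda$ and $m$. Like the separation criterion of Kim and Ramdas, (2) concerns the exclusion of individual points and not the length of $C$.

Our main result is that **the best resolution of an honest set is 1 on $\mathcal F_0$, but 3 on $\mathcal F_\delta$ for every fixed $\delta>0$.** The loss is governed by the amplitude $\omega(\lambda)=\max\lambda-\min\lambda$, through

$$d_m(\lambda)=\min\{1,\ 3L^{-1}\log^+(1/\omega(\lambda))\},$$

where $d_m=1$ for constant intensities. A single honest set has resolution $1+2d_m(\lambda)^{1/3}$, and this cannot be improved at any limiting value of $d_m$. Thus the classical conclusion holds for amplitudes bounded away from zero, and fails as soon as the amplitude decays like a power of $m$.

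Section 2 gives the benchmark for a known period, and Section 3 the new confidence set. Section 4 contains the matching lower bounds. Section 5 applies the same ideas to the estimation of $\lambda(t)$. All proofs are in Section 6.

## 2. The folding approach

We decide separately for each $t\in[0,m]$ whether it is included. Fix an integer $B\ge30$, and put $N=\lfloor m/(B+3)\rfloor$ and $n=BN$. Let $I$ be a set of $n$ consecutive integers whose midpoint is within 1 of $\frac{B+1}{B+3}(\frac m2-t)$. This choice keeps all the estimates below inside the observation window.

With the triangular kernel $K_b(x)=b^{-1}(1-|x|/b)_+$, let $Y_b(x)=\int K_b(y-x)\,dX(y)$. Folding at a trial period $\sigma\in[\frac12,1]$ gives

$$\hat\lambda_{\sigma,b}(x)=\frac1n\sum_{i\in I}Y_b(x+i\sigma).$$

We search for the maximum on the grid $U=\{t+kh/L: k=0,\dots,\lfloor L/h\rfloor\}$ and define

$$C^{(F)}=\Big\{t:\ \max_{s\in U}\hat\lambda_{1,h}(s)-\hat\lambda_{1,h/B}(t)\le\Big(\frac23+\frac2B\Big)\rho\Big\}.$$

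This is a version of the kernel set of Futschik and Huang with two bandwidths.

**Theorem 1.** *If $\delta=\delta_m=O(m^{-4/3})$, in particular if $\delta=0$, then $C^{(F)}$ is honest on $\mathcal F_\delta$ and has resolution $1+3/B$ there.*

Theorem 1 serves only as a benchmark. Its constant and its kernel are familiar from estimation and testing in the supremum norm; see Korostelev (1993), Lepski and Tsybakov (2000), and Dümbgen and Spokoiny (2001).

## 3. The double folding approach

Split $I$ into consecutive blocks $I_1,\dots,I_B$ of length $N$, and let $\Pi=\bigcup_{r=1}^B I_r\times I_{B+1-r}$. Each element of $I$ occurs exactly $N$ times in each coordinate of $\Pi$. For two trial periods put

$$\hat\lambda_{\sigma\sigma',b}(x)=\frac1{nN}\sum_{(i,j)\in\Pi}Y_b(x+i\sigma+j\sigma'),$$

$$V_{\sigma\sigma',b}=\hat\lambda_{\sigma,b}(t)+\hat\lambda_{\sigma',b}(t)-\hat\lambda_{\sigma\sigma',b}(t). \tag{3}$$

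Both are symmetric in $\sigma$ and $\sigma'$. The motivation for (3) is the identity

$$\lambda(t)=\lambda(t+i\sigma)+\lambda(t+j\sigma')-\lambda(t+i\sigma+j\sigma'),$$

which holds if *either* $\sigma$ or $\sigma'$ is a period. In the terminology of the missing data literature (Bang and Robins, 2005), $V$ is doubly robust.

Trial periods are taken from the grid $\Gamma$ of all multiples of $h/(mL)$ in $[\frac12,1]$, which has $m^{4/3+o(1)}$ points. Let

$$R(\sigma,\sigma')=\#\{(i,j)\in\mathbb Z^2:\ |i|,|j|\le3m,\ |i\sigma+j\sigma'|\le4h\}.$$

We call a pair in $\Gamma^2$ *resonant* if $R(\sigma,\sigma')>m/L^3$. For a nonresonant pair the points $i\sigma+j\sigma'$ are well spread, so $\hat\lambda_{\sigma\sigma',b}$ has a small variance.

**Algorithm.**

1. Let $\hat\omega$ be the maximum of $\hat\lambda_{\sigma\sigma',h}(x)-\hat\lambda_{\sigma\sigma',h}(x')$ over all nonresonant pairs and all $x,x'\in U$.

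2. Let $\hat T$ consist of those $\theta\in\Gamma$ such that
$$|\hat\lambda_{\sigma\sigma',h}(x+k\theta)-\hat\lambda_{\sigma\sigma',h}(x)|\le3\eta$$
for all nonresonant pairs, all $x\in U$ and all integers $0\le k\le N/8$.

3. If $\hat\omega>120\eta$ (the *regular case*), let $\hat c$ be the smallest $c\in\{1/B,2/B,\dots,1\}$ with $m^{-c^3/3}\le\hat\omega$, or $\hat c=1$ if there is none. Put $V^*_{\sigma\sigma'}=V_{\sigma\sigma',\hat ch}$ and $z=\frac23+\hat c+\frac3B$.

4. Otherwise (the *flat case*), put $V^*_{\sigma\sigma'}=V_{\sigma\sigma',h}$ for resonant pairs, $V^*_{\sigma\sigma'}=\hat\lambda_{\sigma,h}(t)$ for nonresonant pairs, and $z=\frac94$.

5. Include $t$ in $C^{(D)}$ if $\hat T\ne\emptyset$ and
$$D_t:=\min_{\sigma'\in\hat T}\ \max_{\sigma\in\hat T}\ \max_{s\in U}\big[\hat\lambda_{\sigma,h}(s)-V^*_{\sigma\sigma'}\big]\le z\rho .$$

Restricting a nuisance parameter to a confidence set such as $\hat T$ follows Berger and Boos (1994). The minimum and maximum in step 5 exploit double robustness. Taking $\sigma'$ to be the true period bounds $D_t$ from above, which gives coverage. Taking $\sigma$ to be the true period bounds it from below, which gives exclusion. The period is never required to be estimated consistently.

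**Theorem 2.**

(i) *The set $C^{(D)}$ is honest on $\mathcal F$, with limit one in (1), and has resolution $1+2d_m(\lambda)^{1/3}+6/B$ there.*

(ii) *If $B=B_m\to\infty$ slowly enough, then $C^{(D)}$ is honest on $\mathcal F$ with resolution*
$$1+2d_m(\lambda)^{1/3}\le3,$$
*and Theorem 1 holds with resolution 1.*

The algorithm takes polynomial time for each $t$. Its tuning constants are chosen for the asymptotic argument, however, and we make no claim about moderate sample sizes.

## 4. Lower bounds

The next result shows that the constants in Theorem 2(ii) are exact.

**Theorem 3.**

(i) *Fix $d\in[0,1]$, $\varepsilon>0$ and $\delta\in(0,\frac12]$; if $d=0$, then $\delta=0$ is also allowed. Let $t=t_m\in[0,m]$. For large $m$ there are finite sets $\mathcal N_m,\mathcal A_m\subset\mathcal F_\delta$, on which $d_m(\lambda)\to d$ uniformly, such that*

$$\Delta_\lambda(t)=0\ \text{ on }\mathcal N_m,\qquad \Delta_\lambda(t)\ge(1+2d^{1/3}-\varepsilon)\rho\ \text{ on }\mathcal A_m,$$

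*and every confidence set, randomized or not, satisfies*

$$\min_{\lambda\in\mathcal N_m}P_\lambda(t\in C)\le\max_{\lambda\in\mathcal A_m}P_\lambda(t\in C)+o(1).$$

(ii) *If $\delta=m^{-\nu}$ with $0<\nu<\frac43$, no honest set on $\mathcal F_\delta$ has a constant resolution smaller than $1+(4-3\nu)^{1/3}$.*

By (i), any method with a constant resolution below 3 on $\mathcal F$ has worst-case coverage tending to zero. By (ii) and Theorem 2(ii), knowing the period to within $m^{-\nu}$ restores resolution 1 if and only if $\nu\ge\frac43$. We do not claim that the constant in (ii) is sharp.

The least favorable intensities explain the number 3. They consist of a fast ripple with flat tops, to which trains of narrow pulses are added. The ripple is visible, but the data do not reveal which multiple of its period is the period of the pulses. One undetectable train can lift $\lambda(t)$ by almost $\rho$, up to the level of the flat tops. A second can lower $\lambda(t)$ by the same amount. A third can raise the maximum by almost $\rho$. An intensity carrying the first train cannot be distinguished from one carrying the other two.

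## 5. Application to intensity estimation

With a known period, $\lambda(t)$ can be estimated uniformly at rate $m^{-1/3}$. With an unknown period this rate is lost, and double folding gives the exact constant for the slower rate. Let

$$\tilde\lambda(t)=\min_{\sigma'\in\Gamma}\max_{\sigma\in\Gamma}V_{\sigma\sigma',\,4^{1/3}h}.$$

**Proposition 1.** *Let $t=t_m\in[0,m]$ and $0<\varepsilon<1$. If $B>1/\varepsilon$, then*

$$\sup_{\lambda\in\mathcal F}P_\lambda\big(|\tilde\lambda(t)-\lambda(t)|\ge(1+\varepsilon)4^{1/3}\rho\big)\to0 .$$

*Conversely, every estimator $\check\lambda$ satisfies*

$$\liminf_{m\to\infty}\ \sup_{\lambda\in\mathcal F}P_\lambda\big(|\check\lambda-\lambda(t)|\ge(1-\varepsilon)4^{1/3}\rho\big)\ge\tfrac12 .$$

## 6. Theory

To obtain uniform statements, we argue along arbitrary sequences $\lambda=\lambda_m$ and $t=t_m$, with $m$ large. In the upper bounds, implied constants depend only on $\beta$, $M$ and $B$. Put $\gamma=(1+3/B)^{1/2}$. Then $m/n\to\gamma^2$ and $\gamma\le1+3/(2B)\le1.05$.

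We first check that there are no boundary effects. For $(i,j)\in\Pi$, the choice of $I$ gives

$$|t+i-\tfrac m2|\le\tfrac m2-\tfrac N2+1,\qquad |t+i+j-\tfrac m2|\le\tfrac m2-N+1,$$

and the first bound also holds for $j$. The points $t+i\sigma$ and $t+i\sigma+j\sigma'$ are convex combinations of $t$, $t+i$, $t+j$ and $t+i+j$, with weight at most $\frac12$ on $t$. They therefore lie in $[N/4-1,\ m-N/4+1]$. We shift them by at most $N/8+1$, so every kernel used is supported in $[0,m]$.

Consequently $EY_b(x)=\lambda_b(x)$ at all these points, where $\lambda_b=K_b*\lambda$. The function $\lambda_b$ is $\beta$-Lipschitz and $\tau$-periodic, and

$$\lambda_b\le\max\lambda,\qquad |\lambda_{ch}-\lambda|\le c\rho/3. \tag{4}$$

### 6.1. The folding approach

For a bounded weight function $w$ supported in $[0,m]$, let $Z(w)=\int w\,dX-\int w\lambda$. Bernstein's inequality for Poisson integrals (see Reynaud-Bouret, 2003) gives, for $x>0$,

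$$P(|Z(w)|\ge x)\le2\exp\Big(-\frac{x^2}{2M\|w\|_2^2+\frac23x\|w\|_\infty}\Big). \tag{5}$$

**Lemma 1.** *Fix $e,v\ge0$. Consider a nonrandom family of at most $m^{e/3+o(1)}$ weights satisfying, uniformly, $\|w\|_\infty=O(1/(mh))$ and $\|w\|_2^2\le2(v+o(1))/(3nh)$. Then*

$$\max_w|Z(w)|\le\big(\tfrac23\gamma\sqrt{ev}+o_P(1)\big)\rho .$$

**Proof.** We have $M/(mh)=\rho^2/L$. For $x=y\rho$ with $y$ fixed, the right side of (5) is thus at most $2\exp\{-y^2L/(\frac43\gamma^2v+o(1))\}$. The union bound tends to zero if $y>\frac23\gamma\sqrt{ev}$. □

For fixed $c\in(0,2]$ write

$$\xi_\sigma(s)=\hat\lambda_{\sigma,h}(s)-E\hat\lambda_{\sigma,h}(s),\qquad \zeta_{\sigma,c}=\hat\lambda_{\sigma,ch}(t)-E\hat\lambda_{\sigma,ch}(t).$$

The kernels in a single fold have disjoint supports, and $\|K_b\|_2^2=2/(3b)$. Hence the weights of $\xi$ and $\zeta$ satisfy the bounds of Lemma 1 with $v=1$ and $v=1/c$, respectively.

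**Proof of Theorem 1.** For $|i|\le m$ we have $|\lambda(x+i)-\lambda(x)|\le\beta m\delta=o(\rho)$. Thus $E\hat\lambda_{1,b}=\lambda_b+o(\rho)$. If $t\in S(\lambda)$, then (4) and Lemma 1, with $e=1$ for the maximum and $e=0$ at $t$, bound the statistic in $C^{(F)}$ by

$$\big(\tfrac23\gamma+\tfrac1{3B}+o_P(1)\big)\rho .$$

Since $\frac23\gamma\le\frac23+\frac1B$, this proves coverage.

For general $t$, choose $s^*\in U$ with $\lambda(s^*)\ge\max\lambda-\eta$. Keeping only this term of the maximum shows that the statistic is at least $\Delta_\lambda(t)-\frac13(1+\frac1B)\rho-o_P(\rho)$. This gives the resolution. □

### 6.2. The double folding approach

Choose $\bar\tau\in\Gamma$ within $h/(mL)$ of $\tau$. Every $\beta$-Lipschitz, $\tau$-periodic function $g$ satisfies

$$|g(x+k\bar\tau)-g(x)|\le\eta\qquad\text{for integers }|k|\le m. \tag{6}$$

Let $w$ be the weight of $\hat\lambda_{\sigma\sigma',b}(x)$, where $b\le2h$. If the kernels of two index pairs cover a common point, the difference of these pairs is counted by $R(\sigma,\sigma')$. Since $w\ge0$ and $\int w=1$, it follows that

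$$\|w\|_2^2\le\|w\|_\infty\le R(\sigma,\sigma')/(nNb). \tag{7}$$

Each $i$ occurs in at most one pair counted by $R$, so $R\le6m+1$.

The next lemma is a form of Vinogradov's lemma; compare Green and Tao (2012). We include a proof.

**Lemma 2.** *Each $\sigma'\in\Gamma$ is resonant with only $O(L^{13})$ elements $\sigma\in\Gamma$.*

**Proof.** If $R>m/L^3$, two of the counted values of $i$ differ by an integer $q$ with $1\le q\le7L^3$. Hence $y:=|q\sigma-p\sigma'|\le8h$ for some integer $0\le p\le3q$.

Suppose $y>0$. As $i$ runs through one residue class modulo $q$, the point $i\sigma$ moves around $\mathbb R/\sigma'\mathbb Z$ in at most $6m$ steps of length $y$. It passes through the arc $[-4h,4h]$ at most $12my+2$ times. Each pass contributes at most $8h/y+1\le16h/y$ points. Therefore

$$m/L^3<7L^3(192\,mh+32\,h/y).$$

As $L^6h\to0$, we obtain $y=O(L^6h/m)$, which is also true if $y=0$. So $\sigma$ is within $O(L^6h/m)$ of one of $O(L^6)$ numbers $p\sigma'/q$. Each such neighborhood contains $O(L^7)$ grid points. □

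**Lemma 3.** *For fixed $c\in(0,2]$,*

$$\max_{\sigma\in\Gamma}\big|V_{\sigma\bar\tau,ch}-\lambda_{ch}(t)-\zeta_{\sigma,c}\big|=o_P(\rho).$$

**Proof.** By (6) and the uniform marginals of $\Pi$, the means of $\hat\lambda_{\sigma,ch}(t)$ and $\hat\lambda_{\sigma\bar\tau,ch}(t)$ differ by at most $\eta$. By (6) and Lemma 1, $\hat\lambda_{\bar\tau,ch}(t)=\lambda_{ch}(t)+o_P(\rho)$.

It remains to bound the centered double folds, for which we use (7) and Lemma 1. For the $\sigma$ that are not resonant with $\bar\tau$, take $e=4$ and $v=0$. For the others, Lemma 2 permits $e=0$, with $v$ bounded. In both cases $ev=0$. □

Next we bound the number of approximate periods of a function in terms of its amplitude. Put $k_0=\lfloor N/8\rfloor$.

**Lemma 4.** *Let $g\in\mathcal F$ have amplitude $\omega\ge112\eta$, and let*

$$T(g)=\{\theta\in\Gamma:\ \|g(\cdot+k\theta)-g\|_\infty\le7\eta\ \text{ for }k=0,\dots,k_0\}.$$

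*Then $|T(g)|=O(1/\omega)$.*

**Proof.** The function $\psi(r)=\|g(\cdot+r)-g\|_\infty$ is even and subadditive. Let $\Psi(x)=\max_{0\le r\le x}\psi(r)$, so that $\Psi(x)\le\beta x$ and $\Psi(1)=\omega$.

Call $y>0$ a *difference* if it is the difference of two elements of $T(g)$. In that case $\psi(ky)\le14\eta$ for $0\le k\le k_0$. Division by $y$ with remainder then gives

$$\Psi(x)\le14\eta\Big(1+\frac{x}{k_0y}\Big)+\Psi(y),\qquad x\ge0. \tag{8}$$

Let $y_0$ be the smallest difference that is at least $\omega/(4\beta)$, or $y_0=1$ if there is none. We claim that $\Psi(y_0)\ge\frac34\omega$. This is clear if $y_0=1$. Otherwise $k_0y_0\ge1$, because $m\eta\to\infty$, and (8) with $x=1$ gives $\omega\le28\eta+\Psi(y_0)$.

Any difference $y<y_0$ is smaller than $\omega/(4\beta)$, so $\Psi(y)\le\omega/4$. Now (8) with $x=y_0$ yields

$$y\le56\eta y_0/(k_0\omega).$$

The mesh of $\Gamma$ is $\eta/(\beta m)$. A half-open interval of length $y_0$ therefore contains at most $1+O(y_0/\omega)$ points of $T(g)$. At most $2/y_0$ such intervals cover $[\frac12,1]$, and $1/y_0\le4\beta/\omega$ because $\omega\le\beta$. □

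**Proof of Theorem 2.**

*Step 1: the preliminary estimates.* For nonresonant pairs define

$$g_{\sigma\sigma'}(x)=\frac1{nN}\sum_{(i,j)\in\Pi}\lambda_h(x+i\sigma+j\sigma'),\qquad x\in\mathbb R .$$

These functions are $\beta$-Lipschitz and $\tau$-periodic. Let $g^*$ be one with the largest amplitude, and denote that amplitude by $\omega^*$.

By (7), the weights of the corresponding estimates satisfy $\|w\|_2^2\le\|w\|_\infty=O(\eta^2/L^2)$. By (5), each estimate deviates from its mean by more than $\eta$ with probability at most $2\exp(-\mathrm{const}\cdot L^2)$. Steps 1 and 2 of the algorithm involve only polynomially many estimates. With probability tending to one, all of them are thus within $\eta$ of their means. We work on this event from now on.

Every real number is within $h/L$ of $U$ modulo $\tau$. Together with (6), this gives

$$\bar\tau\in\hat T\subset T(g^*),\qquad|\hat\omega-\omega^*|\le4\eta. \tag{9}$$

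In the regular case $\omega^*\ge\max(112\eta,\hat\omega/2)$. Moreover, either $\hat\omega\ge m^{-\hat c^3/3}$, or $\hat c=1$ and $1/\hat\omega=O(L^{2/3}m^{1/3})$. Lemma 4 therefore gives

$$|T(g^*)|\le L\,m^{\hat c^3/3}\qquad\text{in the regular case.} \tag{10}$$

*Step 2: comparison of $\hat c$ with $d_m$.* Let $y=\lceil L^5\rceil h/(mL)$, and choose the sign so that $\sigma'=\bar\tau\pm y\in\Gamma$. Since $my\to0$, every pair counted by $R(\bar\tau,\sigma')$ has $i=-j$ and $|j|\le4m/L^4$. Thus $(\bar\tau,\sigma')$ is nonresonant. By (4) and (6),

$$\|g_{\bar\tau\sigma'}-\lambda\|_\infty\le\rho/3+2\eta+\beta my=O(\rho L^4).$$

Hence $\hat\omega\ge\omega(\lambda)-O(\rho L^4)$.

If $\omega(\lambda)\ge\rho L^5$, we are therefore in the regular case, and $\hat\omega\ge\frac12\omega(\lambda)\ge\frac12m^{-d_m(\lambda)/3}$. If $\omega(\lambda)<\rho L^5$, then $d_m(\lambda)=1-o(1)$. It follows that

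$$\begin{aligned}&\hat c\le d_m(\lambda)^{1/3}+1/B+o(1)&&\text{in the regular case},\\ &d_m(\lambda)=1-o(1)&&\text{in the flat case}.\end{aligned} \tag{11}$$

*Step 3: the stochastic terms.* Fix $c\in\{1/B,\dots,1\}$ and a nonrandom $T\subset\Gamma$ with $|T|\le Lm^{c^3/3}$. Lemma 1 with $e=c^3$ and $v=1/c$ gives

$$\max_{\sigma\in T}|\zeta_{\sigma,c}|\le\big(\tfrac23\gamma c+o_P(1)\big)\rho. \tag{12}$$

For nonnegative weights, $\|w-w'\|_2^2\le\|w\|_2^2+\|w'\|_2^2$. So Lemma 1 applies to $\xi_\sigma(s)-c^2\zeta_{\sigma,c}$, indexed by $T\times U$, with $e=v=1+c^3$. Write

$$\xi_\sigma(s)-\zeta_{\sigma,c}=\big(\xi_\sigma(s)-c^2\zeta_{\sigma,c}\big)-(1-c^2)\zeta_{\sigma,c}.$$

Since $(1+c^3)+(1-c^2)c=1+c$, we obtain

$$\max_{\sigma\in T,\,s\in U}\big[\xi_\sigma(s)-\zeta_{\sigma,c}\big]\le\big(\tfrac23\gamma(1+c)+o_P(1)\big)\rho. \tag{13}$$

The set $T(g^*)$ is nonrandom, and $c$ has only $B$ possible values. Thus (12) and (13) hold for $T=T(g^*)$ simultaneously for all $c$ satisfying the size condition. By (9) and (10), in the regular case they hold with $T=\hat T$ and $c=\hat c$. Lemma 3 likewise holds with $c=\hat c$.

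For the flat case we also need Lemma 1 with $e=5$ and $v=2$:

$$\max_{\sigma\in\Gamma,\,s\in U}\big[\xi_\sigma(s)-\zeta_{\sigma,1}\big]\le\big(\tfrac23\gamma\sqrt{10}+o_P(1)\big)\rho. \tag{14}$$

*Step 4: coverage.* Let $t\in S(\lambda)$, and take $\sigma'=\bar\tau$ in $D_t$. By (4), $\hat\lambda_{\sigma,h}(s)\le\lambda(t)+\xi_\sigma(s)$ for all $\sigma$ and $s$. In the regular case, Lemma 3, (4) and (13) give

$$D_t/\rho\le\tfrac13\hat c+\tfrac23\gamma(1+\hat c)+o_P(1)\le z-1/B+o_P(1).$$

Now consider the flat case. For the $\sigma$ resonant with $\bar\tau$, Lemma 2 permits the same argument with $c=1$. Their terms are at most $(\frac13+\frac43\gamma+o_P(1))\rho$.

For the other $\sigma$, (6) and (9) show that

$$E\hat\lambda_{\sigma,h}(s)-E\hat\lambda_{\sigma,h}(t)\le g_{\sigma\bar\tau}(s)-g_{\sigma\bar\tau}(t)+2\eta\le126\eta .$$

By (14), their terms are at most $(\frac23\gamma\sqrt{10}+o_P(1))\rho$. Both constants are below $2.22<\frac94$. Hence $P(t\in C^{(D)})\to1$.

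*Step 5: exclusion.* Suppose that

$$\Delta_\lambda(t)\ge\big(1+2d_m(\lambda)^{1/3}+6/B+\varepsilon\big)\rho .$$

For each $\sigma'$, take $\sigma=\bar\tau$ and a fixed $s^*\in U$ with $\lambda(s^*)\ge\max\lambda-\eta$. By (4), (6) and Lemma 1,

$$\hat\lambda_{\bar\tau,h}(s^*)\ge\max\lambda-\rho/3-o_P(\rho).$$

In the regular case, the symmetry of $V$, Lemma 3, (12) and (11) give

$$D_t/\rho\ge\Delta_\lambda(t)/\rho-\tfrac13-\tfrac13\hat c-\tfrac23\gamma\hat c-o_P(1)\ge z+\varepsilon-o_P(1).$$

In the flat case, $V^*_{\bar\tau\sigma'}=\lambda_h(t)+o_P(\rho)$ uniformly in $\sigma'$. For nonresonant pairs this follows from (6) and Lemma 1. For resonant pairs it follows from Lemma 3, since their errors $\zeta_{\sigma',1}$ are uniformly $o_P(\rho)$ by Lemmas 1 and 2. Using (11),

$$D_t/\rho\ge\Delta_\lambda(t)/\rho-\tfrac23-o_P(1)\ge\tfrac73-o_P(1).$$

As $\frac73>\frac94$, this proves (i).

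For (ii), choose $m_B\uparrow\infty$ such that, for $m\ge m_B$, the worst-case noncoverage probability and the supremum in (2) with $\varepsilon=1/B$ are both at most $1/B$. Any $B_m\to\infty$ with $m_{B_m}\le m$ will do. The same argument applies to $C^{(F)}$. □

### 6.3. Lower bounds and intensity estimation

Write $P\approx Q$ if the total variation distance between $P$ and $Q$ tends to zero. The next lemma uses the truncated second moment method; see Ingster and Suslina (2003).

**Lemma 5.** *Fix $0<e'<e$. Let $G$ be an intensity, and let $f_1,\dots,f_J$ be functions with $J\ge m^{e/3-o(1)}$. Suppose that, uniformly in $j\ne k$, $G=M+o(1)$ on the support of $f_j$ and*

$$\|f_j\|_\infty\to0,\qquad\int_0^mf_j^2\le\tfrac23e'ML,\qquad\int_0^m|f_jf_k|\to0 .$$

*Then $J^{-1}\sum_jP_{G+f_j}\approx P_G$.*

**Proof.** Let $W_j=dP_{G+f_j}/dP_G$, and choose $r>0$ with $(1+r)e'<e$. Under $P_G$, the exponential formula for Poisson processes gives

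$$EW_j^{1+r}=\exp\int_0^m\Big[\Big(1+\frac{f_j}G\Big)^{1+r}-1-(1+r)\frac{f_j}G\Big]G\ \le\ m^{r(1+r)e'/3+o(1)}.$$

It also gives $EW_jW_k=\exp\int_0^m f_jf_k/G=1+o(1)$ for $j\neq k$.

Put $\bar W=J^{-1}\sum_jW_j1\{W_j\le J/L\}$. Then

$$0\le1-E\bar W\le(L/J)^r\max_jEW_j^{1+r}\to0,\qquad E\bar W^2\le1/L+1+o(1).$$

Thus $\bar W\to1$ in mean square, and $J^{-1}\sum_jW_j\to1$ in mean. □

We apply the lemma to the pulse trains

$$\varphi_{\sigma,s,u}(x)=\sum_{i\in\mathbb Z}\big(u\rho-\beta|x-s-i\sigma|\big)_+,\qquad0\le u\le2 .$$

Each pulse has height $u\rho$ and half-width $uh$. Its square has integral $\frac23u^3ML/m$, so

$$\int_0^m\varphi_{\sigma,s,u}^2\le\tfrac23\big(u^3/\sigma+o(1)\big)ML. \tag{15}$$

**Proof of Theorem 3.** (i) Choose $a\in(0,1)$ with $3(1-a)\le\varepsilon$. The classes $\mathcal F_\delta$ are nested, so we may decrease $\delta$ until $a^3<1-\delta$. Put

$$u=ad^{1/3},\qquad q=\lceil m^{d/3}/L\rceil,\qquad\ell=1/q,\qquad A=\ell\min(\beta/8,M/2).$$

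Note that $\rho=o(\ell)$. Define the ripple $G$ as the $\ell$-periodic, piecewise linear function with the following values at its knots.

| $x$ | $-\frac18$ | $\frac18$ | $\frac14$ | $\frac12$ | $\frac58$ | $\frac78$ |
|---|---|---|---|---|---|---|
| $M-\rho-G(t+x\ell)$ | $u\rho$ | $u\rho$ | $0$ | $0$ | $A$ | $u\rho$ |

This function is positive and $\beta$-Lipschitz. It has flat tops at height $M-\rho$, and flat shelves at height $M-\rho-u\rho$ centered at the points of $t+\ell\mathbb Z$.

If $d>0$, let $\mathcal P$ be the set of primes in $[(1-\delta)q,q]$. By the prime number theorem, $|\mathcal P|=m^{d/3+o(1)}$. If $d=0$, then $q=1$ and $u=0$, and we put $\mathcal P=\{1\}$. For $p\in\mathcal P$ let $f_p=\varphi_{p\ell,t,u}$, which is supported on the shelves.

For each $p$, the flat tops in $[t,t+p\ell]$ contain $p\lfloor\ell/(8h)\rfloor=m^{1/3+o(1)}$ nonoverlapping intervals of length $2h$. Let $\mathcal S_p$ be the set of their centers. Define

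$$\mathcal N_m=\{G+f_p:\ p\in\mathcal P\},$$

$$\mathcal A_m=\{G-f_p+\varphi_{p\ell,s,a}:\ p\in\mathcal P,\ s\in\mathcal S_p\}.$$

Within each of these functions, the pulses do not overlap and lie on flat parts of $G$. The functions are therefore $\beta$-Lipschitz. They take values in $[0,M]$ and have period $p\ell\in[1-\delta,1]$. Their amplitudes are $A(1+o(1))$, so $d_m\to d$. On $\mathcal N_m$ the point $t$ is a maximizer, while on $\mathcal A_m$

$$\Delta_\lambda(t)=(a+2u)\rho\ge(1+2d^{1/3}-\varepsilon)\rho .$$

Suppose $d>0$. For distinct primes $p$ and $p'$, the pulses of $f_p$ and $f_{p'}$ overlap only when they are centered in $t+pp'\ell\mathbb Z$. There are $O(m/q+1)$ such pulses in the window, so

$$\int_0^mf_pf_{p'}=O(L/q+L/m)\to0 .$$

Since $u^3/(1-\delta)<d$, (15) and Lemma 5 with $e=d$ give

$$\frac1{|\mathcal P|}\sum_pP_{G+f_p}\approx P_G\approx\frac1{|\mathcal P|}\sum_pP_{G-f_p}. \tag{16}$$

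For $d=0$ this is trivial.

For each $p$, the trains $\varphi_{p\ell,s,a}$ with $s\in\mathcal S_p$ do not overlap. Since $a^3/(1-\delta)<1$, Lemma 5 with $e=1$ gives, uniformly in $p$,

$$\frac1{|\mathcal S_p|}\sum_{s\in\mathcal S_p}P_{G-f_p+\varphi_{p\ell,s,a}}\approx P_{G-f_p}. \tag{17}$$

By (16) and (17), a mixture over $\mathcal N_m$ and a mixture over $\mathcal A_m$ have total variation distance tending to zero. Applying this to the event $\{t\in C\}$ proves (i).

(ii) By Lemma 2, a greedy choice yields a set $\Gamma'\subset\Gamma\cap[1-\delta,1]$ of $\delta m^{4/3+o(1)}$ periods, any two distinct members of which are nonresonant. Let $\sigma\ne\sigma'$ belong to $\Gamma'$ and let $u\le2$. A pulse of $\varphi_{\sigma,t,u}$ that meets $[0,m]$ has index $|i|\le3m$. It overlaps pulse $j$ of $\varphi_{\sigma',t,u}$ only if $|i\sigma-j\sigma'|\le4h$. Hence

$$\int_0^m\varphi_{\sigma,t,u}\,\varphi_{\sigma',t,u}\le R(\sigma,\sigma')\,O(L/m)=O(L^{-2}). \tag{18}$$

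Take $G\equiv M-\rho$, any $a\in(0,1)$, and $u=a(4-3\nu)^{1/3}$. Consider the intensities

$$G-\varphi_{\sigma,t,u}+\varphi_{\sigma,s,a},$$

where $\sigma\in\Gamma'$ and $s$ runs through a grid of mesh $2h$ in $[t+\frac18,t+\frac38]$. They belong to $\mathcal F_\delta$ and have $\Delta_\lambda(t)=(a+u)\rho$.

Apply Lemma 5 first to the average over $s$, with $e=1$, and then to the average over $\sigma$, with $e=4-3\nu$ and (18). The uniform mixture of these intensities is thus $\approx P_G$. Since $t\in S(G)$ and $a<1$ is arbitrary, (ii) follows. □

**Proof of Proposition 1.** Put $c=4^{1/3}$. By definition,

$$\min_{\sigma'\in\Gamma}V_{\bar\tau\sigma',ch}\le\tilde\lambda(t)\le\max_{\sigma\in\Gamma}V_{\sigma\bar\tau,ch}.$$

Use Lemma 3, (4), and Lemma 1 with $e=4$ and $v=1/c$. As $\sqrt{4/c}=c$,

$$|\tilde\lambda(t)-\lambda(t)|\le\big(\tfrac13c+\tfrac23\gamma c+o_P(1)\big)\rho\le\big(1+1/B+o_P(1)\big)c\rho .$$

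This proves the first claim.

For the converse, put $u=(1-\varepsilon)c$ and fix $\delta>0$ with $u^3<4(1-\delta)$. Take $G\equiv M-2\rho$, and choose $\Gamma'$ as in the preceding proof for this $\delta$. By (15), (18) and Lemma 5 with $e=4$, for either sign,

$$\frac1{|\Gamma'|}\sum_{\sigma\in\Gamma'}P_{G\pm\varphi_{\sigma,t,u}}\approx P_G .$$

The values of $\lambda(t)$ under the two mixtures differ by $2u\rho$. No estimate is at distance less than $u\rho$ from both, so the two error probabilities sum to at least $1-o(1)$. □
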